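# On the Blaschke–Santaló inequality for Fitzpatrick transforms of order n

Claude

*Autonomous unpublished manuscript*

**Abstract** The Fitzpatrick transforms $\varphi_{F,n}$ of a monotone bifunction $F$ generalize the function $f(x)+f^*(x^*)$ that appears in the functional Blaschke–Santaló inequality. We show that this inequality has a sharp counterpart at every finite order $n\ge 3$. If $F$ is an even maximal monotone bifunction on $\mathbb R^d$, convex and lower semicontinuous in its second variable, then the integral of $e^{-\varphi_{F,n}}$ is at most $(2\pi)^d\,(n/(n-2))^{d/2}$. Equality holds exactly when $F(x,y)=\langle Mx,y-x\rangle$ with $M$ symmetric and positive definite. No cyclic monotonicity is required, and there is no such bound for $n=2$. If, in addition, $F$ vanishes on the diagonal of its domain and the integral is positive, then $(n+1)$-cyclic monotonicity yields a lower bound $c^d$ with an absolute constant $c>0$. Already in the plane, $n$-cyclic monotonicity yields no positive lower bound.

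**Keywords** Monotone bifunction · Fitzpatrick transform · $n$-cyclic monotonicity · Blaschke–Santaló inequality · entropy

## 1 Introduction

Given an even, convex and lower semicontinuous (lsc) function $f$ on $\mathbb R^d$ with $0<\int e^{-f}<\infty$, the functional Blaschke–Santaló inequality states that

$$\iint e^{-f(x)-f^*(x^*)}\,dx\,dx^*\le(2\pi)^d. \tag{1}$$

It is due to Ball [5]; see [2,14] for versions without symmetry. More recently it has been recast as a transport–entropy inequality [11], proved by heat flow [16], and extended to several functions and to other costs (see [10,13] and the references therein). These extensions estimate products of integrals of functions of separate variables.

In monotone operator theory, $f(x)+f^*(x^*)$ is the limit of an increasing sequence, formed by the Fitzpatrick functions $\mathscr F_{\partial f,n}$ of order $n$ of the subdifferential [6]. Such functions are defined for every operator. Alizadeh, Bianchi, Hadjisavvas and Pini [1] placed them in a wider framework by attaching to a bifunction $F$ the transforms

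$$\varphi_{F,n}(x,x^*)=\sup_{y}\{\langle x^*,y\rangle+F_n(y,x)\},$$

where $F_n(y,x)$ is the supremum of the sums of $F$ along chains of $n$ points from $y$ to $x$. Both $f(x)+f^*(x^*)$ and $\mathscr F_{T,n}$ are of this form.

In this paper we ask whether (1) is a property of all these transforms. We have not found this question in the literature. It is not answered by (1) even for subdifferentials, since replacing $f+f^*$ by $\mathscr F_{\partial f,n}$ increases the integral. In general the variables do not separate, and $F$ need not have a potential.

Let $F$ be maximal monotone and even, with $F(x,\cdot)$ convex and lsc for every $x$ in its domain. We will prove that

$$\iint e^{-\varphi_{F,n}(x,x^*)}\,dx\,dx^*\le(2\pi)^d\Big(\frac n{n-2}\Big)^{d/2},\qquad n\ge3, \tag{2}$$

and we will find all cases of equality. Letting $n\to\infty$ gives back (1). This is not a new proof of (1), because we use it in the form given by Fathi [11]. The new ingredient is a random chain whose first point is independent of the last one, and along which every vector field has zero mean sum. The first point loses at most $\frac d2\log\frac n{n-2}$ of the entropy of the last one, and this accounts for the constant in (2).

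The paper is organized as follows. Section 2 collects the definitions and the known results that we need. The random chain is constructed in Section 3. Section 4 evaluates the integral for some linear operators. In Section 5 we prove (2), a version without symmetry, and a sharp variant with a different operator at each step of the chain. Section 6 applies (2) to the reverse inequality, where the order of cyclic monotonicity becomes decisive.

## 2 Preliminaries

We identify $\mathbb R^d$ with its dual and write $|\cdot|$ for the Euclidean norm. Our terminology on bifunctions is that of [1]. A function $F:\mathbb R^d\times\mathbb R^d\to[-\infty,+\infty]$ is a *normal bifunction* if there is a nonempty set $D(F)$ such that $F(x,y)=-\infty$ exactly when $x\notin D(F)$. It is *$n$-cyclically monotone* if $\sum_{i=1}^nF(x_i,x_{i+1})\le0$ whenever $x_1,\dots,x_n\in D(F)$ and $x_{n+1}=x_1$, and *monotone* if this holds for $n=2$. Bifunctions and operators are linked by

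$$A^F(x)=\{x^*:F(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\},\qquad G_T(x,y)=\sup_{x^*\in T(x)}\langle x^*,y-x\rangle .$$

A monotone bifunction $F$ is *maximal monotone* if the operator $A^F$ is.

**Definition 1** [1] For a normal bifunction $F$ and $n\ge2$, let $F_n(y,x)$ be the supremum of $\sum_{i=1}^{n-1}F(x_i,x_{i+1})$ over all chains with $x_1=y$, $x_n=x$ and $x_2,\dots,x_{n-1}\in D(F)$. The *Fitzpatrick transform of order $n$* is

$$\varphi_{F,n}(x,x^*)=\sup_{y\in D(F)}\{\langle x^*,y\rangle+F_n(y,x)\}.$$

**Definition 2** We call $F$ *regular* if it is maximal monotone and $F(x,\cdot)$ is convex and lsc for all $x\in D(F)$. We call it *even* if $F(-x,-y)=F(x,y)$ for all $x,y$. For regular $F$ we set

$$V_n(F)=\iint_{\mathbb R^d\times\mathbb R^d}e^{-\varphi_{F,n}(x,x^*)}\,dx\,dx^*\in[0,+\infty].$$

If $F$ is regular, then $\varphi_{F,n}$ is convex and lsc, and it is even when $F$ is. For every maximal monotone operator $T$, the bifunction $G_T$ is regular and $\varphi_{G_T,n}=\mathscr F_{T,n}$. For every proper, convex and lsc function $f$, the bifunction $f(y)-f(x)$ with domain $\operatorname{dom}f$ is regular, and all its transforms equal $f(x)+f^*(x^*)$ [1].

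**Lemma 1** *Let $F$ be regular, $T=A^F$, and let $\Omega$ be the interior of the convex set $\overline{D(T)}$. Then $\varphi_{F,n}$ has an affine minorant, and $\varphi_{F,n}(x,x^*)=+\infty$ whenever $x\notin\overline{D(T)}$. Moreover, $T$ has a Borel selection $\tau$ on $\Omega$, bounded on compact subsets of $\Omega$, and*

$$\varphi_{F,n}(x_n,x^*)\ge\langle x^*,x_1\rangle+\sum_{i=1}^{n-1}\langle\tau(x_i),x_{i+1}-x_i\rangle \tag{3}$$

*for all $x_1,\dots,x_{n-1}\in\Omega$ and $x_n,x^*\in\mathbb R^d$.*

*Proof* We use standard facts on maximal monotone operators [9], [18, Chapter 12]. The set $\overline{D(T)}$ is convex, $\Omega\subseteq D(T)$, and $T$ is locally bounded on $\Omega$. The element $\tau(x)$ of least norm in $T(x)$ is the pointwise limit of the Yosida approximations, so $\tau$ is Borel. The inequality $F\ge G_T$ gives (3). Applied to a chain with $x_1=\dots=x_{n-1}=a$, it also gives

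$$\varphi_{F,n}(x,x^*)\ge\langle x^*,a\rangle+\langle a^*,x-a\rangle,\qquad (a,a^*)\in\operatorname{gr}T. \tag{4}$$

Finally, let $x\notin\overline{D(T)}$. As $\lambda\downarrow0$, the point $x_\lambda=(I+\lambda T)^{-1}x$ tends to the projection of $x$ on $\overline{D(T)}$. By (4), $\varphi_{F,n}(x,x^*)\ge\langle x^*,x_\lambda\rangle+|x-x_\lambda|^2/\lambda\to+\infty$. ∎

A probability measure $\mu$ will be called *admissible* if it has a finite second moment and a density $\rho$ such that $\rho\log\rho$ is integrable. Its entropy is $h(\mu)=-\int\rho\log\rho$. We use the same terms for random vectors. The standard Gaussian measure on $\mathbb R^d$, and also its density, is denoted by $\gamma$. We will need three known results.

**Theorem 1** (Brenier [8], McCann [15]) *Let $\mu$ be a probability measure on $\mathbb R^d$ with density $\rho$ and finite second moment. There is a gradient $g$ of a convex function that maps $\gamma$ to $\mu$, and it is unique almost everywhere. If $H$ is the density of the absolutely continuous part of the positive semidefinite matrix measure $Dg$, then $\gamma(w)=\rho(g(w))\det H(w)$ almost everywhere.*

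**Theorem 2** (Fathi [11, Theorem 1.1]) *Let $\nu,\beta$ be admissible measures on $\mathbb R^d$, and let $(U,U^*)$ be a coupling of them that maximizes $\mathbb E\langle U,U^*\rangle$. Then*

$$\mathbb E\langle U,U^*\rangle-\langle\mathbb EU,\mathbb EU^*\rangle\ge h(\nu)+h(\beta)-d\log2\pi .$$

*Equality holds if and only if $\nu$ and $\beta$ are Gaussian with mutually inverse covariance matrices.*

This form follows from the one in [11] by centering both measures and expanding the squared Wasserstein distance.

**Theorem 3** (Berndtsson [7, Theorem 2.1]) *If $\psi$ is an even, convex and lsc function on $\mathbb R^N$ with $0<\int e^{-\psi}<\infty$, then $\int e^{-\psi}\int e^{-\psi^*}\ge\pi^N$.*

Finally, for $0<r\le1$ we consider the Mehler operators

$$P_rg(w)=\int g\big(rw+\sqrt{1-r^2}\,z\big)\,d\gamma(z).$$

They are contractions of $L^2(\gamma)$, preserve $\gamma$-integrals, and satisfy $P_rP_s=P_{rs}$. The operator $P_r$ multiplies the Hermite polynomials of degree $k$ by $r^k$. For $r<1$ it maps $L^2(\gamma)$ continuously into $C^\infty(\mathbb R^d)$, and its kernel $k_r(w,y)$ with respect to $\gamma$ is positive and at most $(1-r^2)^{-d/2}e^{|w|^2/2}$. If $W,W'$ are jointly Gaussian, each with law $\gamma$, and their cross-covariance is $rI$, then $\mathbb E[g(W')\mid W]=P_rg(W)$.

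## 3 Random chains and the Fitzpatrick transform of order n

From now on $n\ge3$ and $\kappa=\sqrt{1-2/n}$. We intend to insert in (3) a random chain for which the sum has zero expectation, whatever $\tau$ is.

### 3.1 Construction of the chain

Let $W$ and $B$ be independent, each with law $\gamma$. The points

$$\xi_i=\frac{(n-i)\kappa W+(i-1)B}{n-1},\qquad i=1,\dots,n,$$

are equally spaced between $\kappa W$ and $B$. Write $s_i^2I$ for the covariance of $\xi_i$, with $s_i>0$, and $c_iI$ for the cross-covariance of $\xi_i$ and $\xi_{i+1}$. A direct computation gives

$$s_i^2=1-\frac{2i(n-i)}{n(n-1)},\qquad c_i=s_i^2+\frac{2i-n}{n(n-1)} .$$

Hence $s_1=\kappa$, $s_n=1$, and

$$s_i=s_{n-i},\qquad c_i+c_{n-i}=2s_i^2,\qquad 1\le i\le n-1. \tag{5}$$

Set $W_i=\xi_i/s_i$, so that $W_1=W$ and $W_n=B$. The cross-covariance of $W_i$ and $W_{i+1}$ is $r_iI$, where $r_i=c_i/(s_is_{i+1})$. We have $r_i>0$, because

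$$(n-1)^2c_i=(n-i)(n-i-1)\kappa^2+i(i-1)>0 .$$

We also have $r_i<1$, because $\xi_i$ and $\xi_{i+1}$ are not proportional. Put $r_*=\max_ir_i<1$.

Consider the following random walk on $\{1,\dots,n\}$, stopped at $n$. From $i<n$ it makes one of two moves, each with probability $1/2$: it goes to $i+1$ and collects the factor $r_i$, or it goes to $n-i+1$ and collects the factor $r_{n-i}$. The walk stops almost surely, since at most $n-1$ consecutive moves of the first kind lead to $n$. Let $\sigma_i$ be the law of the product of the factors collected when starting from $i$. Thus $\sigma_n=\delta_1$, while for $i<n$ the measure $\sigma_i$ is carried by a countable subset of $(0,r_*]$. Define

$$Q_i=\int P_r\,d\sigma_i(r).$$

**Lemma 2** *For $1\le i\le n-1$,*

$$2Q_i=P_{r_i}Q_{i+1}+P_{r_{n-i}}Q_{n-i+1},\qquad Q_i=Q_{n-i},\qquad\int r\,d\sigma_i(r)=s_i. \tag{6}$$

*Proof* The first identity follows by conditioning on the first move. Its right-hand side is unchanged when $i$ is replaced by $n-i$, which gives the second one. The means $e_i=\int r\,d\sigma_i$ satisfy

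$$2e_i=r_ie_{i+1}+r_{n-i}e_{n-i+1},\qquad e_n=1.$$

By (5), the numbers $s_i$ solve the same system. Therefore $\max_i|e_i-s_i|\le r_*\max_i|e_i-s_i|$, and $e_i=s_i$. ∎

**Lemma 3** *Let $g\in L^2(\gamma;\mathbb R^d)$ and $a_i=(Q_ig)(W_i)$ for $i=1,\dots,n$. If $\tau$ is a Borel map such that $\tau(a_i)$ is defined and square integrable for every $i<n$, then*

$$\mathbb E\sum_{i=1}^{n-1}\langle\tau(a_i),a_{i+1}-a_i\rangle=0 .$$

*Proof* By conditioning on $W_i$, the expectation of the $i$-th term is

$$E_i=\int\big\langle\tau\circ Q_ig,\ P_{r_i}Q_{i+1}g-Q_ig\big\rangle\,d\gamma .$$

The first two identities in (6) give $E_i+E_{n-i}=0$. It remains to sum over $i$. ∎

Notice that $a_1$ depends only on $W$, whereas $a_n=g(B)$. In the next result, the vector $Y^*$ may depend on $W$ and $B$ in any way.

**Proposition 1** *Let $F$ be regular and let $W,B$ be independent, each with law $\gamma$. Let $Y=g(B)$ and $Y^*$ be square integrable random vectors, and assume that $Y$ has a density. Then*

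$$\mathbb E\,\varphi_{F,n}(Y,Y^*)\ge\mathbb E\langle Y^*,(Q_1g)(W)\rangle .$$

*Proof* We may assume that the left-hand side is finite. By Lemma 1, $Y\in\overline{D(A^F)}$ almost surely. The boundary of a convex set is Lebesgue null, so $Y\in\Omega$ almost surely.

Take a refining sequence of finite partitions of $\mathbb R^d$ into sets of positive measure that generates the Borel sets. Let $g_k$ be the conditional expectation of $g$, under $\gamma$, with respect to the $k$-th partition. Then $g_k\to g$ in $L^2(\gamma)$. The map $g_k$ takes finitely many values, and they belong to the open convex set $\Omega$. Every $Q_ig_k$ takes its values in their convex hull, which is a compact subset of $\Omega$. Hence Lemma 3 applies to $g_k$ and to the selection $\tau$ of Lemma 1.

Let $\mathcal H_k$ be the $\sigma$-algebra generated by $W$ and by the cell of the $k$-th partition that contains $B$. By independence, $\mathbb E[Y\mid\mathcal H_k]=g_k(B)$. Put $Y_k^*=\mathbb E[Y^*\mid\mathcal H_k]$. We apply Jensen's inequality, then (3) with $x_i=(Q_ig_k)(W_i)$, and then Lemma 3:

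$$\mathbb E\,\varphi_{F,n}(Y,Y^*)\ge\mathbb E\,\varphi_{F,n}(g_k(B),Y_k^*)\ge\mathbb E\langle Y_k^*,(Q_1g_k)(W)\rangle=\mathbb E\langle Y^*,(Q_1g_k)(W)\rangle .$$

Since $Q_1$ is a contraction of $L^2(\gamma)$, the result follows as $k\to\infty$. ∎

### 3.2 The entropy of the first point

We now choose $g$ to be a monotone transport. The next proof rests on the concavity of $\log\det$ under averaging of such maps, an idea taken from McCann's theory of displacement convexity [15].

**Proposition 2** *Let $\mu$ be admissible and let $g$ be the map of Theorem 1. Let $\sigma$ be a probability measure on a countable subset of $(0,r_0]$, where $r_0<1$, and set $Q=\int P_r\,d\sigma(r)$ and $s=\int r\,d\sigma(r)$. Then $Qg$ is smooth and injective. The image $\nu$ of $\gamma$ under $Qg$ is admissible, has the same mean as $\mu$, and satisfies*

$$h(\nu)\ge h(\mu)+d\log s .$$

*If $\nu$ is Gaussian, then $g$ is affine.*

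*Proof* By Theorem 1, $H$ is positive definite almost everywhere, $\log\det H\in L^1(\gamma)$, and

$$h(\mu)=h(\gamma)+\int\log\det H\,d\gamma. \tag{7}$$

For $r<1$, the value $P_rg(w)$ is a Gaussian convolution of $g$, evaluated at $rw$. Its derivative is $r$ times the same convolution of the measure $Dg$. Thus $D(P_rg)$ is symmetric, and $D(P_rg)\ge rP_rH$ in the order of symmetric matrices.

The series defining $Qg$ is the image under $P_{r_0}$ of a series that converges in $L^2(\gamma)$. So $Qg$ is smooth and may be differentiated term by term. We obtain

$$D(Qg)(w)\ge\iint r\,H(y)\,k_r(w,y)\,d\gamma(y)\,d\sigma(r)>0 .$$

In particular, $Qg$ is the gradient of a smooth convex function with positive definite Hessian, hence a diffeomorphism onto an open set.

For each $w$, the measure $s^{-1}r\,k_r(w,y)\,d\gamma(y)\,d\sigma(r)$ is a probability. Jensen's inequality gives

$$\log\det D(Qg)(w)\ge d\log s+\int\frac rs\,P_r(\log\det H)(w)\,d\sigma(r).$$

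Integrating, and using the change of variables formula and (7), we find

$$h(\nu)=h(\gamma)+\int\log\det D(Qg)\,d\gamma\ge h(\mu)+d\log s .$$

The operator $Q$ is a contraction of $L^2(\gamma)$ and preserves means. Hence $\nu$ has the mean of $\mu$ and a finite second moment. The latter implies $h(\nu)<+\infty$, so $\nu$ is admissible.

If $\nu$ is Gaussian, then $Qg$ is affine by the uniqueness in Theorem 1. Since $Q$ multiplies the Hermite components of degree $k$ by $\int r^k\,d\sigma>0$, the map $g$ is affine as well. ∎

## 4 The bifunction $G_T$ for linear T

The following two examples will show that our results are sharp.

*Example 1* Let $T=I$ and put $x_0=x^*$, $x_n=x$. Then

$$\langle x^*,x_1\rangle+\sum_{i=1}^{n-1}\langle x_i,x_{i+1}-x_i\rangle=\frac{|x|^2+|x^*|^2}2-\frac12\sum_{i=0}^{n-1}|x_{i+1}-x_i|^2 .$$

Equally spaced points are optimal, and we recover the formula of [6]:

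$$\varphi_{G_I,n}(x,x^*)=\frac{|x|^2+|x^*|^2}2-\frac{|x-x^*|^2}{2n}.$$

The Hessian has the eigenvalues $1$ and $1-2/n$, each with multiplicity $d$. Hence $V_n(G_I)=(2\pi/\kappa)^d$. The same formula at order two gives $V_2(G_I)=+\infty$.

If $M$ is symmetric and positive definite, then $\varphi_{G_M,n}(x,x^*)=\varphi_{G_I,n}(M^{1/2}x,M^{-1/2}x^*)$. Therefore $V_n(G_M)=(2\pi/\kappa)^d$ as well.

For $0<\alpha<\pi/n$ and $u,v\in\mathbb R^d$, define

$$q_\alpha(u,v)=\sup_{y_1,\dots,y_{n-1}}\Big\{\langle u,y_1\rangle+\langle v,y_{n-1}\rangle+\sum_{j=1}^{n-2}\langle y_j,y_{j+1}\rangle-\cos\alpha\sum_{j=1}^{n-1}|y_j|^2\Big\}.$$

The tridiagonal matrix of size $k$ with diagonal entries $2\cos\alpha$ and adjacent entries $-1$ has determinant $\sin((k+1)\alpha)/\sin\alpha$. So the matrix of size $n-1$ is positive definite. In each coordinate, the Hessian of $q_\alpha$ is the $2\times2$ matrix formed by the corners of its inverse. By Jacobi's identity for complementary minors, this Hessian has determinant $\sin((n-2)\alpha)/\sin n\alpha$. Consequently,

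$$\iint e^{-q_\alpha}=(2\pi)^d\Big(\frac{\sin n\alpha}{\sin(n-2)\alpha}\Big)^{d/2}. \tag{8}$$

*Example 2* Let $d=2$ and let $R$ be the rotation by an angle $\alpha\in(0,\pi/n)$. It is $n$-cyclically monotone [3,6], and its Fitzpatrick functions were computed in [6]. The substitution $x_j=R^jy_j$ shows that $\varphi_{G_R,n}(x,x^*)=q_\alpha(R^{-1}x^*,R^{-n}x)$. By (8),

$$V_n(G_R)=(2\pi)^2\,\frac{\sin n\alpha}{\sin(n-2)\alpha}.$$

This number is positive, and it tends to $0$ as $\alpha\uparrow\pi/n$.

## 5 The Blaschke–Santaló inequality of order n

### 5.1 The inequality and its equality case

We first establish the inequality in entropic form.

**Theorem 4** *Let $F$ be a regular bifunction on $\mathbb R^d$ and $n\ge3$. Every admissible random vector $(Y,Y^*)$ in $\mathbb R^d\times\mathbb R^d$ satisfies*

$$\mathbb E\,\varphi_{F,n}(Y,Y^*)-\langle\mathbb EY,\mathbb EY^*\rangle\ge h(Y,Y^*)-d\log\frac{2\pi}\kappa .$$

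*Proof* Let $\mu$ be the law of $Y$ and $\beta_y$ the conditional law of $Y^*$ given $Y=y$. By the chain rule for entropy and the finiteness of second moments, $\mu$ and $\mu$-almost all $\beta_y$ are admissible, and

$$h(Y,Y^*)=h(\mu)+\int h(\beta_y)\,d\mu(y).$$

Let $g$ and $\nu$ be as in Proposition 2, with $\sigma=\sigma_1$. By Lemma 2, $s=\kappa$.

The statement depends only on the law of $(Y,Y^*)$, which we realize as follows. Take $B$ with law $\gamma$ and set $Y=g(B)$. Given $B$, draw $(U,Y^*)$ from an optimal coupling of $\nu$ and $\beta_Y$. Such couplings can be selected measurably [19, Corollary 5.22]. The conditional law of $U$ given $B$ is always $\nu$. Hence $W=(Q_1g)^{-1}(U)$ has law $\gamma$ and is independent of $B$.

We now apply, in this order, Proposition 1, Theorem 2 conditionally on $B$, and Proposition 2:

$$\begin{aligned}
\mathbb E\,\varphi_{F,n}(Y,Y^*)&\ge\mathbb E\langle Y^*,U\rangle\\
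&\ge\langle\mathbb EU,\mathbb EY^*\rangle+h(\nu)+\int h(\beta_y)\,d\mu(y)-d\log2\pi\\
&\ge\langle\mathbb EY,\mathbb EY^*\rangle+h(Y,Y^*)+d\log\kappa-d\log2\pi .
\end{aligned} \tag{9}$$

This is the assertion. ∎

We can now prove the main result.

**Theorem 5** *Let $F$ be a regular bifunction on $\mathbb R^d$ and $n\ge3$.*

*(i) Assume that $0<V_n(F)<\infty$, and let $(b,b^*)$ be the barycenter of $e^{-\varphi_{F,n}}$. Then*

$$V_n(F)\le(2\pi)^d\Big(\frac n{n-2}\Big)^{d/2}e^{-\langle b,b^*\rangle}.$$

*(ii) If $F$ is even, then*

$$V_n(F)\le(2\pi)^d\Big(\frac n{n-2}\Big)^{d/2}.$$

*In either case, equality holds if and only if $F(x,y)=\langle Mx,y-x\rangle$ for all $x,y$, where $M$ is a symmetric positive definite matrix.*

*Proof* Write $\varphi=\varphi_{F,n}$ and $V=V_n(F)$. Under the assumption of (i), let $(Y,Y^*)$ have the density $e^{-\varphi}/V$. This density is log-concave, hence admissible, and $h(Y,Y^*)-\mathbb E\varphi(Y,Y^*)=\log V$. So (i) follows from Theorem 4.

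For (ii), restrict $e^{-\varphi}$ to a ball centered at the origin. If the restriction has positive integral, its normalization is a bounded even density with bounded support. By Theorem 4, the integral over the ball is at most $(2\pi/\kappa)^d$. Now let the radius tend to infinity.

The bifunctions $G_M$ give equality, by Example 1. Equality in (ii) implies equality in (i) with $b=b^*=0$. So let equality hold in (i). Then all the inequalities in (9) are equalities for the density $e^{-\varphi}/V$. We keep the notation of that proof.

*Step 1: $\varphi$ is a quadratic polynomial.* By the equality case of Theorem 2, $\nu$ is Gaussian with some covariance $S$, and $\mu$-almost every $\beta_x$ is Gaussian with covariance $S^{-1}$ and some mean $p(x)$. By Proposition 2, $g(w)=b+Lw$ for a matrix $L$, which is invertible because $\mu$ has a density. Thus $\mu$ is Gaussian, and there is a quadratic polynomial $q$ such that

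$$\varphi(x,x^*)=q(x)+\tfrac12\big\langle S(x^*-p(x)),\,x^*-p(x)\big\rangle \tag{10}$$

almost everywhere. Being convex and finite almost everywhere, $\varphi$ is finite and continuous everywhere. Hence, for almost every $x$, (10) holds for all $x^*$, and

$$\langle Sp(x),x^*\rangle=\varphi(x,0)+\tfrac12\langle Sx^*,x^*\rangle-\varphi(x,x^*).$$

We may therefore take $p$ continuous, and then (10) holds everywhere.

As $t\to+\infty$, the convex functions

$$x\mapsto t^{-1}\Big(\varphi(x,tx^*)-\tfrac12t^2\langle Sx^*,x^*\rangle\Big)$$

converge pointwise to $-\langle Sp(x),x^*\rangle$. This limit is convex for both $x^*$ and $-x^*$, so $p$ is affine. Thus $\varphi$ is a quadratic polynomial. Its Hessian is positive definite, since $V<\infty$.

*Step 2: $A^F$ is affine.* Since $\varphi$ is finite, Lemma 1 gives $\Omega=\mathbb R^d$. Apply (4) with $a^*=\tau(a)$, $x^*=0$ and $x=a+(1+|a|)v$, where $|v|=1$. It follows that $|\tau(a)|\le C(1+|a|)$ for some constant $C$. So Lemma 3 applies to $g$ itself. By (6), the corresponding chain is

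$$a_i=b+s_iLW_i=b+L\xi_i ,$$

which is equally spaced from $a_1=U$ to $a_n=Y$. By (3),

$$\varphi(Y,Y^*)\ge\langle Y^*,a_1\rangle+\sum_{i=1}^{n-1}\langle\tau(a_i),a_{i+1}-a_i\rangle . \tag{11}$$

Lemma 3 and the first equality in (9) show that the two sides have the same expectation. Hence (11) is an equality almost surely.

For fixed $a_1,\dots,a_{n-1}$, the right-hand side of (3) is an affine minorant of $\varphi$. It touches $\varphi$ at $(Y,Y^*)$, so almost surely

$$\nabla_x\varphi(Y,Y^*)=\tau(a_{n-1}),\qquad\nabla_{x^*}\varphi(Y,Y^*)=U. \tag{12}$$

By (10), the second relation means that $Y^*=p(Y)+S^{-1}U$. The vector $(U,Y)$ has a positive density on $\mathbb R^{2d}$. Therefore, for almost every $(u,x)$,

$$\tau\Big(\frac{u+(n-2)x}{n-1}\Big)=\nabla_x\varphi\big(x,\,p(x)+S^{-1}u\big).$$

Fixing a suitable $x$, we see that $\tau$ agrees almost everywhere with an affine map $a\mapsto Ma+m$. If $a^*\in A^F(a)$, monotonicity gives $\langle Ma'+m-a^*,a'-a\rangle\ge0$ for almost all $a'$, hence for all $a'$. Letting $a'$ tend to $a$ along an arbitrary ray, we get $a^*=Ma+m$. So $A^F(a)=\{Ma+m\}$ for every $a$.

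*Step 3: identification of $F$.* By continuity, equality in (11) and the relations (12) now hold for all values of $(U,Y)$, with $Y^*=p(Y)+S^{-1}U$. In other words, they hold for every equally spaced chain. By Definition 1,

$$\varphi(Y,Y^*)\ge\langle Y^*,a_1\rangle+\sum_{i=1}^{n-1}F(a_i,a_{i+1}),$$

and each $F(a_i,a_{i+1})$ is at least the corresponding term of (11). Hence $F(a_1,a_2)=\langle Ma_1+m,a_2-a_1\rangle$, where $a_1$ and $a_2$ are arbitrary.

Since $n\ge3$, the point $x_2$ is a free variable in (3), and the right-hand side is maximal at $x_2=a_2$. Its gradient with respect to $x_2$ vanishes there:

$$0=M(a_1-a_2)+M^{\mathsf T}(a_3-a_2)=(M^{\mathsf T}-M)(a_2-a_1).$$

Thus $M$ is symmetric.

The Gaussian vector $(Y,Y^*)$ satisfies $\mathbb E\nabla\varphi(Y,Y^*)=0$. Taking expectations in (12), we obtain $b=0$ and $Mb+m=0$, so $m=0$. Finally, $\nabla\varphi$ is onto, and by (12) its first component takes values in the range of $M$. Hence $M$ is invertible. Being symmetric and monotone, it is positive definite. ∎

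*Remark 1* Theorem 5(ii) applies to $\mathscr F_{T,n}$ for every odd maximal monotone operator $T$ on $\mathbb R^d$. In the proof of the inequality, monotonicity was used only through Lemma 1. The same bound therefore holds for $\varphi_{G_\tau,n}$ when $\tau:\mathbb R^d\to\mathbb R^d$ is any odd, locally bounded Borel map.

The next corollary gives the geometric form of the result.

**Corollary 1** *Let $J=\partial(\frac12\|\cdot\|^2)$ be the duality mapping of a norm on $\mathbb R^d$, and let $n\ge3$. Then*

$$\operatorname{vol}_{2d}\big\{\mathscr F_{J,n}\le\tfrac12\big\}\le\frac{\pi^d}{d!}\Big(\frac n{n-2}\Big)^{d/2},$$

*with equality if and only if the norm comes from an inner product.*

*Proof* The function $\mathscr F_{J,n}$ is nonnegative and homogeneous of degree two. Hence $V_n(G_J)=2^d\,d!\,\operatorname{vol}_{2d}\{\mathscr F_{J,n}\le\frac12\}$, and Theorem 5(ii) applies. ∎

### 5.2 A different operator at each step

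In Lemma 3, the $i$-th step cancels the $(n-i)$-th one because both use the same map $\tau$. When the steps use different operators, each must have zero mean by itself. A sharp inequality still holds, with another constant. The chain below is modeled on the Bass martingales of [4].

**Theorem 6** *Let $n\ge3$ and $c=\cos\frac\pi{2n-2}$. Let $T_1,\dots,T_{n-1}$ be odd maximal monotone operators with domain $\mathbb R^d$, and set*

$$\Phi(x,x^*)=\sup_{x_1,\dots,x_{n-1}}\Big\{\langle x^*,x_1\rangle+\sum_{i=1}^{n-1}G_{T_i}(x_i,x_{i+1})\Big\},\qquad x_n=x.$$

*Then $\iint e^{-\Phi}\le(2\pi)^d\,c^{-(n-1)d}$, and equality holds for $T_i=c^{2i}I$.*

*Proof* Put $\theta=\pi/(2n-2)$, and replace the objects of Section 3.1 by

$$W_i=\sin((n-i)\theta)\,W+\cos((n-i)\theta)\,B,\qquad Q_i=P_{c^{\,n-i}} .$$

Again $W_1=W$ and $W_n=B$. The cross-covariance of $W_i$ and $W_{i+1}$ is $cI$, and $P_cQ_{i+1}=Q_i$. Hence $a_i=(Q_ig)(W_i)$ satisfies $\mathbb E[a_{i+1}-a_i\mid W_i]=0$.

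Let $\tau_i$ be a locally bounded Borel selection of $T_i$. For bounded $g$ we get $\mathbb E\langle\tau_i(a_i),a_{i+1}-a_i\rangle=0$ for each $i$. The function $\Phi$ is even, convex and lsc, and it satisfies (3) with $\Omega=\mathbb R^d$ and with $\tau_i$ in the $i$-th term. So the proof of Proposition 1 applies to $\Phi$. Proposition 2 applies with $\sigma$ the point mass at $c^{n-1}$. The proofs of Theorem 4 and Theorem 5(ii) then give the stated bound, with $c^{n-1}$ in place of $\kappa$.

For $T_i=c^{2i}I$, the substitution $y_i=c^ix_i$ gives $\Phi(x,x^*)=c^{-1}q_\theta(x^*,c^nx)$. Here $\theta<\pi/n$ and $\sin n\theta=\sin(n-2)\theta$. By (8), $\iint e^{-\Phi}=c^{d}\,c^{-nd}\,(2\pi)^d$. ∎

## 6 Cyclic monotonicity and the reverse inequality

Cyclic monotonicity played no role in the upper bound. By Example 2, $n$-cyclic monotonicity does not keep $V_n(F)$ away from zero, even among bifunctions with $V_n(F)>0$. We now show that one more order is enough. The link between the two bounds is the following lemma, a conjugate form of the splitting of cycles used in [1, Proposition 6].

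**Lemma 4** *Let $k,l\ge2$, and let $F$ be regular and $(k+l-2)$-cyclically monotone. Then*

$$\varphi_{F,l}(x,x^*)\le\varphi_{F,k}^*(x^*,x)\qquad\text{for all }x,x^*\in\mathbb R^d.$$

*Proof* Fix $y\in D(F)$ and set $u=F_l(y,\cdot)$. For $a\in D(F)$, a chain of $k$ points from $a$ to $y$ and a chain of $l$ points from $y$ to $a$ form a cycle of length $k+l-2$. Hence $F_k(a,y)+u(a)\le0$. It follows that the convex lsc function $u$ is proper, and that $\varphi_{F,k}(y,\cdot)\le u^*$. Therefore

$$\varphi_{F,k}^*(x^*,x)\ge\langle x^*,y\rangle+\sup_{y^*}\{\langle y^*,x\rangle-u^*(y^*)\}=\langle x^*,y\rangle+F_l(y,x).$$

Now take the supremum over $y\in D(F)$. ∎

**Theorem 7** *Let $n\ge3$, and let $F$ be an even regular bifunction on $\mathbb R^d$ such that $F(x,x)=0$ on $D(F)$ and $V_n(F)>0$.*

*(i) If $F$ is $(n+1)$-cyclically monotone, then $V_n(F)\ge\big(\pi/(2\sqrt3)\big)^d$.*

*(ii) If $F$ is $(2n-2)$-cyclically monotone, then $V_n(F)\ge\pi^d$.*

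*For $d=2$, no positive lower bound holds if $F$ is only assumed to be $n$-cyclically monotone.*

*Proof* Since $F$ vanishes on the diagonal of its domain, points of a chain may be repeated, so $\varphi_{F,3}\le\varphi_{F,n}$. Together with Theorem 5(ii), this gives

$$0<V_n(F)\le V_3(F)\le(2\sqrt3\,\pi)^d .$$

In case (i), apply Lemma 4 with $k=3$ and $l=n$, and then Theorem 3 in $\mathbb R^{2d}$:

$$V_n(F)\ge\iint e^{-\varphi_{F,3}^*}\ge\frac{\pi^{2d}}{V_3(F)}\ge\Big(\frac\pi{2\sqrt3}\Big)^d .$$

In case (ii), the same argument with $k=l=n$ gives $V_n(F)^2\ge\pi^{2d}$. The last assertion follows from Example 2. ∎

*Remark 2* We do not claim that the constants in Theorem 7 are optimal. By [12], the symmetric Mahler inequality in all dimensions implies Theorem 3 with $4^N$ in place of $\pi^N$. A proof of that inequality has been announced in [17], and none of our results depends on it. With that constant, the bound in (ii) becomes $4^d$, which is attained by $F(x,y)=\|y\|_1-\|x\|_1$.
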